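\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Zo}{\mathcal{Z}^{\circ}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oQ}{\bar{Q}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\Qm}{Q_{\max}}
\newcommand{\uk}{\underline{\kappa}}
\newcommand{\uV}{\underline{V}}
\newcommand{\uD}{\underline{\Delta}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\spn}{\operatorname{span}}

\title{Sharp thresholds for policy mirror descent with random features}
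\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for policy mirror descent with a linear critic usually stop at a floor set by the approximation error. For iid Gaussian features, this floor disappears only when the number $d$ of features reaches the number of state-action pairs. We determine how many features exact convergence requires, for a Tsallis actor and an on-policy critic in a discounted problem with positive optimal values and a unique optimal policy. When the features are redrawn at every iteration, the threshold is
\[
d^*=\sum_{s,a}\frac{V^*(s)}{Q^*(s,a)} .
\]
It is exact for each finite problem. With a Monte Carlo critic, or a temporal difference critic with a long enough return, the last iterate converges to the optimal policy almost surely if $d>d^*$, for every constant stepsize and every initial policy with full support. If $d<d^*$, its average error stays bounded away from zero. For shorter returns and $d\ge|\cS|$, the same number separates positive from zero probability of convergence. When the features are drawn once, local convergence has a different threshold, $|\cS|(|\cA|+1)/2$, which depends on neither the costs nor the dynamics.
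\end{abstract}

\noindent{\small\textbf{MSC subject classifications.} 90C40, 90C15, 68T05, 60J20}

\section{Introduction}

A discounted Markov decision process (MDP) asks for a policy that minimizes cumulative cost over finite state and action spaces $\cS$ and $\cA$. Stochastic policy mirror descent (SPMD)~\cite{lan} solves it by alternating two steps. A critic estimates the action-value function $Q^\pi$ of the current policy, and an actor takes a mirror descent step against the estimate. With linear function approximation, the critic is confined to the span of a feature matrix $\Phi\in\R^{n\times d}$, where $n=|\cS||\cA|$.

Ju and Lan~\cite{julan} recently analyzed SPMD with a critic that solves a projected Bellman equation weighted by the discounted visitation distribution. Their optimality gap contains the term $\epsilon_{\mathrm{app}}/(1-\gamma)$, where $\epsilon_{\mathrm{app}}$ is the sup-norm distance from $Q^\pi$ to the solution $\oQ$ of that equation. They remove the term by taking $\Phi$ to be a square matrix with iid Gaussian entries, and their experiments also use Gaussian features. A square matrix, however, gives no reduction in dimension. This raises the question studied here: \emph{how many Gaussian features does SPMD need in order to converge to the optimal policy?}

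Bounds based on $\epsilon_{\mathrm{app}}$ cannot give any answer other than $n$. The span of $\Phi$ is a uniformly random subspace, so for every fixed policy,
\begin{equation}\label{eq:floor}
\E\|\oQ-Q^\pi\|_\infty^2\ \ge\ \tfrac1n\,\E\operatorname{dist}_2(Q^\pi,\spn\Phi)^2\ =\ \big(1-\tfrac dn\big)\tfrac1n\|Q^\pi\|_2^2 .
\end{equation}
The answer depends instead on where the critic places its error, and on how the actor responds.

\subsection{Contributions and paper outline}

Our main result (Theorem~\ref{thm:main}) concerns features that are redrawn at every iteration. It identifies the threshold
\begin{equation}\label{eq:dstar}
d^*:=\sum_{s,a}\frac{V^*(s)}{Q^*(s,a)}=n-\sum_{s,a}\frac{Q^*(s,a)-V^*(s)}{Q^*(s,a)} ,
\end{equation}
which lies strictly between $|\cS|$ and $n$. Suppose the critic uses Monte Carlo returns, or $m$-step returns with $m$ above an explicit level that does not depend on any target accuracy. If $d>d^*$, then SPMD converges almost surely to the optimal policy. It does so at the same asymptotic order as with an exact critic, although~\eqref{eq:floor} holds at every iteration. If $d<d^*$, it almost surely accumulates error at a linear rate. For shorter returns, including the one-step equation of~\cite{julan}, we prove convergence with positive probability for $d>d^*$ and almost sure failure for $|\cS|\le d<d^*$.

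The mechanism is a form of automatic exploration. On average, and up to an error that we control, the critic multiplies each action value by an expected leverage score $\ell(s,a)\in[0,1]$ (Proposition~\ref{prop:mean}). Rare actions have small scores and therefore look cheap. The scores sum to $d$, so the total shrinkage $\sum(1-\ell)$ always equals $n-d$. A suboptimal action can absorb shrinkage $(Q^*-V^*)/Q^*$ before it looks optimal. Formula~\eqref{eq:dstar} says that convergence is possible when the suboptimal actions can absorb all of it. Most of the proof shows that the actor finds such an allocation by itself.

Our second result (Theorem~\ref{thm:fixed}) concerns a matrix that is drawn once. The probability that the optimal policy attracts nearby policies lies between two consecutive values of a binomial distribution function. It passes from near $0$ to near $1$ in a window of width $O(\sqrt n)$ around $d=(n+|\cS|)/2$. Between $|\cS|$ and this window, with high probability no initial policy leads to convergence.

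Section~\ref{sec:setup} defines the method, and Section~\ref{sec:critic} analyzes a single Gaussian critic. Sections~\ref{sec:fresh} and~\ref{sec:fixed} prove the two thresholds. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Other related works}

\noindent\textit{Policy optimization with a misspecified critic.}
Error floors like that of~\cite{julan} appear throughout the analysis of natural policy gradient methods with function approximation; see, e.g.,~\cite{agarwal,alfano}. Closest to our work, Mei et al.~\cite{mei} showed that exact convergence is possible with nonzero approximation error, and characterized it for natural policy gradient in bandits. Their critic is an unweighted projection on fixed features, so it does not change with the policy. We treat MDPs with on-policy weights, where the feedback from the actor to the critic creates both thresholds. The use of Tsallis divergences for implicit exploration in SPMD is due to Li and Lan~\cite{lilan}.

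\medskip
\noindent\textit{Random features.}
Ghavamzadeh et al.~\cite{ghav} bounded the error of least-squares temporal difference learning with random projections. Brellmann et al.~\cite{brellmann} computed its error for a fixed policy in a proportional limit. In regression, the averaged random-feature predictor is known to shrink like a ridge estimator~\cite{jacot,derezinski}, and for a Monte Carlo critic our Proposition~\ref{prop:mean} reduces to the standard symmetry argument behind that fact. We need a version that allows bootstrapping and holds uniformly as the weights degenerate. The idea that shifting rewards can induce optimism is also known~\cite{sun}. To our knowledge, no earlier work identifies a number of random features at which exact policy convergence begins.

\subsection{Notation}

Let $\cZ=\cS\times\cA$. For $z=(s,a)$ we write $\pi(z)=\pi(a|s)$, and $s$ denotes the state of $z$ when the two appear together. For $f\in\R^{\cZ}$ and $J\subseteq\cZ$, put $f(J)=\sum_{z\in J}f(z)$. The symbols $f_J$ and $\Phi_J$ denote restrictions to the rows in $J$. The indicators of the pair $z$ and of $\{s\}\times\cA$ are $\one_z$ and $\one_s$. For $W=\operatorname{diag}(w)$, let $\langle f,f'\rangle_W=f^TWf'$, with norm $\|\cdot\|_W$. An unmarked norm is the sup norm or its operator norm.

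The constant $C$, and the constants in $O(\cdot)$ and $\asymp$, may depend on the MDP and on the parameters $\rho,d,m,p,\eta$ below. Unless stated otherwise, they do not depend on the policy, the iteration, the features or the evaluation tolerance.

\section{Policy mirror descent with an on-policy linear critic}\label{sec:setup}

\subsection{Background on MDPs}

Consider an MDP $(\cS,\cA,P,c,\gamma)$ with $|\cA|\ge2$, real costs $c$, and $\gamma\in(0,1)$. A policy $\pi$ induces transition matrices $P_\pi$ on $\cS$ and $P^\pi$ on $\cZ$. Its value functions are $Q^\pi=(I-\gamma P^\pi)^{-1}c$ and $V^\pi(s)=\langle Q^\pi(s,\cdot),\pi(\cdot|s)\rangle$. Their pointwise minima over policies are $Q^*$ and $V^*$. The following assumption is in force throughout.

\begin{assumption}\label{as}
The optimal policy $\pi^*$ is unique, and $\uV:=\min_sV^*(s)>0$.
\end{assumption}

Positive costs suffice for the second part. Let $z^*_s$ be the optimal pair at $s$, let $\cZ^*$ be the set of these pairs, and let $\Zo=\cZ\setminus\cZ^*$ and $N=|\Zo|$. Put
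\[
\Delta(z)=Q^*(z)-V^*(s),\qquad \uD=\min_{z\in\Zo}\Delta(z)>0,\qquad \Qm=\frac{\|c\|}{1-\gamma}.
\]
Then $\uV\le Q^*\le Q^\pi\le\Qm$. We measure a policy by $\err(\pi)=\|V^\pi-V^*\|$.

Fix an origin distribution $\rho$ with full support, such as the uniform origin suggested in~\cite[Section~4.4]{julan}. The discounted visitation distribution $\kappa^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P_\pi^t$ satisfies $\kappa^\pi\ge\uk:=(1-\gamma)\min_s\rho(s)$. We write $\kappa^*=\kappa^{\pi^*}$.

The performance difference identity reads
\begin{equation}\label{eq:pd}
V^\pi-V^{\pi'}=(I-\gamma P_{\pi'})^{-1}\psi,\qquad \psi(s)=V^\pi(s)-\langle Q^\pi(s,\cdot),\pi'(\cdot|s)\rangle .
\end{equation}
Taking either policy to be $\pi^*$ gives
\begin{gather}
\uD\max_s\big(1-\pi(z_s^*)\big)\le\err(\pi)\le C\pi(\Zo),\qquad \|Q^\pi-Q^*\|\le\err(\pi),\label{eq:err}\\
\sum_s\kappa^*(s)\big[V^\pi(s)-Q^\pi(z_s^*)\big]\ge\uk\,\err(\pi).\label{eq:pdstar}
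\end{gather}

\subsection{The projected Bellman equation}

Let $\pi$ have full support and let $\Phi\in\R^{n\times d}$ have full column rank. Define
\[
w(z)=\kappa^\pi(s)\pi(z),\qquad \Pi=\Phi(\Phi^TW\Phi)^{-1}\Phi^TW .
\]
Thus $\Pi$ is the $W$-orthogonal projection onto $\spn\Phi$. Fix a return length $m\in\{1,2,\dots,\infty\}$ and put $\Gamma=(\gamma P^\pi)^m$, which is zero for $m=\infty$. The critic is the solution of
\begin{equation}\label{eq:pbe}
\oQ=\Pi\Big(\sum_{j<m}(\gamma P^\pi)^jc+\Gamma\oQ\Big)=\Pi(Q^\pi+\xi),\qquad \xi:=\Gamma(\oQ-Q^\pi).
\end{equation}
For $m=1$, this is the equation of~\cite[Section~4.1]{julan} with the explicit exploration parameter set to zero. For $m=\infty$, it is on-policy regression on Monte Carlo returns.

As in~\cite{julan}, the inequality $w^TP^\pi\le w^T/\gamma$ and Jensen's inequality give $\|\Gamma\|_W\le\gamma^{m/2}$. Hence~\eqref{eq:pbe} has a unique solution. Since $\oQ-Q^\pi=\Pi\xi-(I-\Pi)Q^\pi$, it satisfies
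\begin{equation}\label{eq:cea}
\|\oQ-Q^\pi\|_W\le k\,\|(I-\Pi)Q^\pi\|_W\le k\Qm,\qquad k:=(1-\gamma^{m/2})^{-1}.
\end{equation}
The vector $P^\pi f$ depends on $f$ only through its averages under $\pi(\cdot|s)$. Therefore
\begin{equation}\label{eq:smooth}
\|\Gamma f\|\le\lambda\max_s|\langle\one_s,f\rangle_W|\le\lambda\|f\|_W,\qquad\lambda:=\gamma^m/\uk .
\end{equation}

\subsection{Stochastic policy mirror descent in dual form}

Let $D$ be the Bregman divergence of the negative Tsallis entropy $\omega(\upsilon)=-\sum_a\upsilon_a^p/(p(1-p))$, where $p\in(0,1/2)$. This range contains the index chosen in~\cite[Section~3.4]{julan}. Fix a stepsize $\eta>0$ and a policy $\pi_0$ with full support. SPMD performs the update
\begin{equation}\label{eq:spmd}
\pi_{t+1}(\cdot|s)=\operatorname*{argmin}_{\upsilon}\big\{\langle\tQ_t(s,\cdot),\upsilon\rangle+\eta^{-1}D(\pi_t(\cdot|s),\upsilon)\big\},
\end{equation}
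where $\upsilon$ ranges over distributions on $\cA$. Here $\oQ_t$ solves~\eqref{eq:pbe} for $\pi_t$ and a matrix $\Phi_t$, and $\tQ_t$ is any estimate with
\[
\|\tQ_t-\oQ_t\|\le\varsigma\le1 .
\]
The tolerance $\varsigma$ accounts for solving~\eqref{eq:pbe} inexactly, and it may be zero. We abbreviate $Q^{\pi_t}$ and $V^{\pi_t}$ to $Q_t$ and $V_t$, and index other quantities that depend on $\pi_t$ in the same way.

Put $Y_0(s,\cdot)=-\nabla\omega(\pi_0(\cdot|s))/\eta$ and $Y_{t+1}=Y_t+\tQ_t$. Then $\pi_t(\cdot|s)$ minimizes $\langle Y_t(s,\cdot),\upsilon\rangle+\omega(\upsilon)/\eta$. With $y_t(z):=Y_t(z)-\min_aY_t(s,a)$, the optimality conditions give
\begin{equation}\label{eq:kkt}
\pi_t(z)^{p-1}=(1-p)\eta\,y_t(z)+\big(\max_a\pi_t(a|s)\big)^{p-1}.
\end{equation}
The last term lies in $[1,|\cA|]$, so
\begin{equation}\label{eq:wy}
w_t(z)\asymp\pi_t(z)\asymp(1+y_t(z))^{-q},\qquad q:=\frac1{1-p}\in(1,2).
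\end{equation}
The next lemma describes the motion of $y_t$ through the on-policy error $\varepsilon_t:=\|\oQ_t-Q_t\|_{W_t}$. It adapts the usual monotone improvement argument~\cite{lan} and is proved in Appendix~\ref{app:setup}.

\begin{lemma}\label{lem:dual}
For all $t<t'$ and $z\in\cZ$,
\[
y_{t'}(z)-y_t(z)=\sum_{u=t}^{t'-1}\big[\tQ_u(z)-V_u(s)\big]+O\Big(1+\sum_{u=t}^{t'-1}(\varepsilon_u+\varsigma)\Big).
\]
\end{lemma}

\section{Implicit optimism of Gaussian features}\label{sec:critic}

In this section, $\pi$ is a fixed policy with full support and $\Phi$ has iid standard Gaussian entries. Here and later, we discard the null event on which some $d$ rows of a feature matrix are linearly dependent.

\subsection{Leverage scores}

The weights become arbitrarily uneven as SPMD runs, so our estimates must be uniform in $w$. Let $w_{(d)}$ be the $d$-th largest weight, and let $\sigma$ be the sum of the $n-d$ smallest weights. Define
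\[
\chi:=1+\max_{|J|=d}\|\Phi\Phi_J^{-1}\|,\qquad \ell(z):=\E\,\Pi_{zz}.
\]
The variable $\chi$ does not depend on $w$. The following two lemmas are proved in Appendix~\ref{app:critic}.

\begin{lemma}\label{lem:proj}
For all $f\in\R^\cZ$ and $z\in\cZ$,
\[
|(\Pi f)(z)|\le\min\{\chi,w(z)^{-1/2}\}\|f\|,\qquad
\|(I-\Pi)f\|_W\le\chi\sqrt\sigma\,\|f\|,\qquad
\Pi_{zz}\le\chi^2\frac{w(z)}{w_{(d)}} .
\]
In particular, $w(z)(1-\Pi_{zz})\le\chi^2\sigma$. Moreover, $\E\min\{1,x\chi^2\}\le C\sqrt x$ for all $x\ge0$.
\end{lemma}

\begin{lemma}\label{lem:lev}
We have $\ell(\cZ)=d$ and $w(z)/n\le\ell(z)\le1$. Suppose that $w(z')\le\epsilon\,w(z)$ for all $z\in J$ and $z'\notin J$.
\begin{enumerate}
\item If $|J|\le d$, then $\ell(z)\ge1-C\sqrt\epsilon$ for all $z\in J$.
\item If $|J|\ge d$, then $\ell(z')\le C\sqrt\epsilon$ for all $z'\notin J$.
\end{enumerate}
In either case, $\ell(J)\ge\min\{|J|,d\}-C\sqrt\epsilon$.
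\end{lemma}

Thus the critic has $d$ units of leverage to distribute, and the most visited pairs are served first.

\subsection{The mean of the critic}

\begin{proposition}\label{prop:mean}
For every $z\in\cZ$,
\begin{gather}
|\oQ(z)|\le C\chi,\qquad \E\,\oQ(z)^2\le Cw(z)^{-1/2},\qquad \E\|\oQ-Q^\pi\|_W\le C\sigma^{1/4},\label{eq:moments}\\
|\E\,\oQ(z)-\ell(z)Q^\pi(z)|\le C\sigma^{1/4}.\label{eq:mean}
\end{gather}
If $\lambda\le1/4$, the left side of~\eqref{eq:mean} is also at most $10\lambda\Qm$.
\end{proposition}

\begin{proof}
By~\eqref{eq:cea},~\eqref{eq:smooth} and Lemma~\ref{lem:proj},
\begin{equation}\label{eq:xi}
\|\oQ-Q^\pi\|_W\le k\Qm\min\{1,\chi\sqrt\sigma\},\qquad \|\xi\|\le\lambda\|\oQ-Q^\pi\|_W .
\end{equation}
The target $G:=Q^\pi+\xi$ therefore has $\|G\|\le(1+k\lambda)\Qm$. Since $\oQ=\Pi G$ and $\chi\ge1$, Lemma~\ref{lem:proj} gives~\eqref{eq:moments}.

Let $R$ be the diagonal matrix that changes the sign of coordinate $z$. We mark with a prime the quantities built from $R\Phi$, which has the same law as $\Phi$. Since $\Pi'=R\Pi R$,
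\begin{equation}\label{eq:flip}
\oQ(z)+\oQ'(z)=\Pi_{zz}\big[2Q^\pi(z)+\xi(z)+\xi'(z)\big]+H,\qquad H:=\sum_{\hat z\ne z}\Pi_{z\hat z}(\xi-\xi')(\hat z).
\end{equation}
The matrix $W^{1/2}\Pi W^{-1/2}$ is a symmetric projection, so $\sum_{\hat z\ne z}\Pi_{z\hat z}^2/w(\hat z)=\Pi_{zz}(1-\Pi_{zz})/w(z)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:H}
|H|\le\sqrt{(1-\Pi_{zz})/w(z)}\;\|\xi-\xi'\|_W .
\end{equation}

To offset the factor $w(z)^{-1/2}$, we show that changing the sign of a rare row hardly changes the target. We have $\xi-\xi'=\Gamma(\Pi G-\Pi'G')$ and $\Pi-\Pi'=\Pi(I-R)+(I-R)\Pi R$. Hence
\[
(I-\Gamma\Pi)(\xi-\xi')=2G'(z)\,\Gamma\Pi\one_z+2(\Pi RG')(z)\,\Gamma\one_z .
\]
Put $\chi_z=\min\{\chi,w(z)^{-1/2}\}$. Since $\langle\one_s,\Pi\one_z\rangle_W=w(z)(\Pi\one_s)(z)$, inequality~\eqref{eq:smooth} and Lemma~\ref{lem:proj} give
\[
\|\Gamma\Pi\one_z\|\le\lambda w(z)\chi_z,\qquad\|\Gamma\one_z\|\le\lambda w(z),\qquad|(\Pi RG')(z)|\le\chi_z\|G'\| .
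\]
It follows that $\|\xi-\xi'\|_W\le4k\lambda\|G'\|w(z)\chi_z$. Substituting in~\eqref{eq:H} and using $w(z)(1-\Pi_{zz})\le\chi^2\sigma$, we obtain
\[
|H|\le4k\lambda(1+k\lambda)\Qm\min\{1,\chi^2\sqrt\sigma\}.
\]
Taking expectations in~\eqref{eq:flip} now yields
\[
|\E\,\oQ(z)-\ell(z)Q^\pi(z)|\le k\lambda\Qm\big[1+2(1+k\lambda)\big]\,\E\min\{1,\chi^2\sqrt\sigma\}.
\]
Lemma~\ref{lem:proj} gives~\eqref{eq:mean}. If $\lambda\le1/4$, then $k\le2$ and the last claim follows.
\end{proof}

\section{A sharp threshold for redrawn features}\label{sec:fresh}

Let $\cF_t$ be the history before $\Phi_t$ is drawn. In this section, $\Phi_t$ is standard Gaussian and independent of $\cF_t$, and $\tQ_t$ is $\cF_{t+1}$-measurable. These hypotheses are preserved when the process is restarted at a stopping time. We assume $\varsigma\le\varsigma_0$, where $\varsigma_0>0$ is a constant that will be lowered finitely many times. We say that the \emph{return is long} if
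\begin{equation}\label{eq:long}
\gamma^m\le\frac{\uk\,g}{40\,\Qm},\qquad g:=\frac{\uk\,\uV}{n|\cA|^2}.
\end{equation}
This holds for $m=\infty$, and whenever $m\ge(1-\gamma)^{-1}\ln(40\Qm/(\uk g))$. The event of interest is
\[
\cE:=\Big\{0<\liminf_{t\to\infty}t^q\err(\pi_t)\le\limsup_{t\to\infty}t^q\err(\pi_t)<\infty\Big\}.
\]

\subsection{Drift and fluctuations}

Let $M_t$ be the martingale with $M_0=0$ whose increments are the vectors $(\oQ_t,\varepsilon_t)\in\R^{n+1}$ minus their conditional means. Put $\mu_t=\E[\oQ_t|\cF_t]+\tQ_t-\oQ_t$. Then $Y_t-Y_0-\sum_{u<t}\mu_u$ consists of the first $n$ coordinates of $M_t$. By Proposition~\ref{prop:mean},
\begin{equation}\label{eq:mu}
|\mu_t(z)-\ell_t(z)Q_t(z)|\le
\begin{cases}
C\sigma_t^{1/4}+\varsigma&\text{always},\\
g/4+\varsigma&\text{if the return is long}.
\end{cases}
\end{equation}
In particular, $\|\mu_t\|\le C$. If $z$ is a most probable action at its state, then $w_t(z)\ge\uk/|\cA|$, and Lemma~\ref{lem:lev} gives
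\begin{equation}\label{eq:top}
\ell_t(z)Q_t(z)\ge|\cA|\,g .
\end{equation}

Our bound on the variance of the critic grows as actions become rare. The choice $p<1/2$ keeps this growth harmless. Put $\beta=q/2<1$.

\begin{lemma}\label{lem:mart}
If $B\ge1$ and $\|y_0\|\le B$, then $\E\max_{u\le t}\|M_u\|^2\le C(B+t)^{1+\beta}$. Consequently, for all $\epsilon>0$,
\[
\Pr\{\exists t:\|M_t\|>\epsilon(B+t)\}\le C\epsilon^{-2}B^{\beta-1},
\]
and $M_t/t\to0$ almost surely.
\end{lemma}

\begin{proof}
By~\eqref{eq:moments} and~\eqref{eq:wy}, the increment at time $u$ has conditional second moment at most $C(1+\|y_u\|)^\beta$. Also $\|y_u\|\le B+Cu+2\|M_u\|$. Thus $v_t:=\E\|M_t\|_2^2$ is finite and nondecreasing, and Jensen's inequality gives $v_t\le Ct(B+t+\sqrt{v_t})^\beta$. Replacing $\beta$ by $1$ shows that $\sqrt{v_t}\le C(B+t)$. Hence $v_t\le C(B+t)^{1+\beta}$, and Doob's inequality proves the first claim. The second follows from Markov's inequality on each range $2^jB\le B+t<2^{j+1}B$. Letting $B\to\infty$ gives the third.
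\end{proof}

The threshold becomes visible after a rescaling. For $z\in\Zo$, define
\[
x_t(z)=\frac{Y_t(z)-Y_t(z_s^*)}{Q^*(z)},\qquad b_t(z)=\frac{\mu_t(z)-\mu_t(z_s^*)}{Q^*(z)},\qquad r(z)=\frac{V^*(s)}{Q^*(z)}\in(0,1).
\]
Then $d^*=|\cS|+r(\Zo)$, $\|b_t\|\le C$, and
\begin{equation}\label{eq:x}
x_{t'}-x_t=\sum_{u=t}^{t'-1}b_u+O(\|M_{t'}\|+\|M_t\|).
\end{equation}
Suppose $d\ge|\cS|$. Then $\sigma_t\le w_t(\Zo)\le C\err(\pi_t)$. Lemma~\ref{lem:lev} with $J=\cZ^*$ gives $\ell_t(z_s^*)\ge1-C\sqrt{\err(\pi_t)}$. By~\eqref{eq:err} and~\eqref{eq:mu},
\begin{align}
b_t(z)&=\ell_t(z)-r(z)+O\big(\err(\pi_t)^{1/4}+\varsigma\big),\label{eq:drift}\\
b_t(\Zo)&=d-d^*+O\big(\err(\pi_t)^{1/4}+\varsigma\big).\label{eq:total}
\end{align}
The leading term of~\eqref{eq:total} does not depend on how probability is divided among the suboptimal actions.

\subsection{Capture by the optimal policy}

When $d>d^*$, the total drift is positive, but individual coordinates may have negative drift. We show that any group of coordinates that falls behind receives enough leverage to catch up. For $\alpha\in(0,1)$, let $\cC(\alpha,B)$ be the set of vectors $y$ that vanish on $\cZ^*$ and satisfy $\alpha B\le y(z)\le B$ on $\Zo$.

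\begin{lemma}\label{lem:capture}
Let $d>d^*$ and fix $\alpha\in(0,1)$. As $B\to\infty$, we have $\Pr(\cE)\to1$ uniformly over processes with $y_0\in\cC(\alpha,B)$. The constant $\varsigma_0$ does not depend on $\alpha$.
\end{lemma}

\begin{proof}
Throughout, $J$ denotes a nonempty subset of $\Zo$. Since $r<1$ and $r(\Zo)<d-|\cS|$,
\[
\zeta:=\tfrac12\min_J\big[\min\{|J|,d-|\cS|\}-r(J)\big]>0 .
\]
We claim that for large constants $K\ge6$ and $L\ge1$, and small $\varsigma_0$,
\begin{equation}\label{eq:catch}
\min_zx_u(z)\ge L\ \text{ and }\ x_u(z')\ge\tfrac K6\,x_u(J)\ \ \forall z'\in\Zo\setminus J
\quad\Longrightarrow\quad b_u(J)\ge\zeta .
\end{equation}
Indeed, under these hypotheses $y_u=0$ on $\cZ^*$ and $y_u=Q^*x_u$ on $\Zo$. By~\eqref{eq:wy}, Lemma~\ref{lem:lev} applies to $J\cup\cZ^*$ with $\epsilon=CK^{-q}$. Thus $\ell_u(J)\ge\min\{|J|,d-|\cS|\}-CK^{-q/2}$. Since $\err(\pi_u)\le CL^{-q}$, the claim follows from~\eqref{eq:drift}.

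Put $\nu=K^{-N}\min\{\alpha/\Qm,\zeta/2\}$. Call a time $t$ \emph{good} if
\[
x_t(J)\ge\nu K^{|J|}(B+t)\quad\text{for every }J .
\]
Time $0$ is good. Fix a small $\vartheta\in(0,1/4]$ depending on $\nu$, and work on the event that $\|M_t\|\le\vartheta^2(B+t)$ for all $t$. By Lemma~\ref{lem:mart}, its probability tends to one.

Let $t$ be good, and put $\tau=B+t$ and $h=\lceil\vartheta\tau\rceil$. For large $B$, we have $h\le2\vartheta\tau$. By~\eqref{eq:x}, every sum $x_u(J)$ stays within $C\vartheta\tau\le\nu\tau/2$ of $x_t(J)$ for $t\le u\le t+h$. In particular, $\min_zx_u(z)\ge\nu\tau\ge L$ on this block when $B$ is large. We check that $t+h$ is good.

\smallskip\noindent\textbf{Case 1}: $x_t(J)\ge2\nu K^{|J|}\tau$. Then $x_{t+h}(J)\ge\frac32\nu K^{|J|}\tau\ge\nu K^{|J|}(\tau+h)$.

\smallskip\noindent\textbf{Case 2}: $x_t(J)<2\nu K^{|J|}\tau$. For $z'\in\Zo\setminus J$, the condition for $J\cup\{z'\}$ at time $t$ gives $x_t(z')\ge(K-2)\nu K^{|J|}\tau$. Throughout the block, we then have $x_u(z')\ge(K-3)\nu K^{|J|}\tau$ and $x_u(J)\le3\nu K^{|J|}\tau$. So~\eqref{eq:catch} applies, and for small $\vartheta$,
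\[
x_{t+h}(J)\ge x_t(J)+\zeta h-C\vartheta^2\tau\ge x_t(J)+\zeta h/2\ge\nu K^{|J|}(\tau+h).
\]

By induction over blocks, $x_u(z)\ge\nu(B+u)/2$ for all $u$ and all $z\in\Zo$. On the same event, $\|y_u\|\le C(B+u)$. By~\eqref{eq:err} and~\eqref{eq:wy}, the event $\cE$ occurs.
\end{proof}

For each integer $j\ge2$, choose $B_j$ such that $\Pr(\cE)\ge1/2$ whenever $y_0\in\cC(1/j,B)$ and $B\ge B_j$. Let $\cC$ be the union of these sets over $j$ and over integers $B\ge B_j$. We next show that $\cC$ can be reached from every bounded set.

\begin{lemma}\label{lem:reach}
Let $d>d^*$. For each $B_0\ge1$, there is $h_0>0$ such that $\Pr(\cE)\ge h_0$ whenever $\|y_0\|\le B_0$. The constant $\varsigma_0$ does not depend on $B_0$.
\end{lemma}

\begin{proof}
Suppose that $\|\oQ_u-Q_u\|\le\varsigma_0$ for all $u<t$. Lemma~\ref{lem:dual} gives
\[
y_t(z)=\sum_{u<t}\big[Q_u(z)-V_u(s)\big]+O(B_0+\varsigma_0t).
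\]
Average this over the pairs $z_s^*$ with weights $\kappa^*(s)$. Since $y_t\ge0$, inequality~\eqref{eq:pdstar} gives $\sum_{u<t}\err(\pi_u)=O(B_0+\varsigma_0t)$. Hence $y_t(z)=\Delta(z)t+O(B_0+\varsigma_0t)$. For small $\varsigma_0$, and a large $t$ depending on $B_0$, it follows that $y_t\in\cC$.

It remains to bound the probability of these $t$ accurate steps from below. During them, $\|y_u\|\le B_0+Ct$, so all weights are at least some $\underline w>0$. By~\eqref{eq:cea},
\[
\|\oQ_u-Q_u\|\le k\,\underline w^{-1/2}\operatorname{dist}_2(Q_u,\spn\Phi_u).
\]
By rotational invariance, the conditional law of $\operatorname{dist}_2(Q_u,\spn\Phi_u)/\|Q_u\|_2$ depends only on $n$ and $d$, and its support contains zero. Each step is therefore accurate with conditional probability bounded away from zero.
\end{proof}

\subsection{Excluding other limits at the boundary}

It remains to rule out that $y_t$ escapes to infinity without entering $\cC$. We use a fluid limit, a method familiar from the stability theory of queueing networks~\cite{dai}. Put $\iota=(1-\beta)/3$.

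\begin{lemma}\label{lem:fluid}
Let $d>d^*$ and let the return be long. There are constants $T$ and $B_0$ with the following property. On every path with $\|y_0\|=B\ge B_0$ and $\max_{t\le TB}\|M_t\|\le B^{1-\iota}$, some $t\le TB$ satisfies $y_t\in\cC$ or $\|y_t\|\le B/2$.
\end{lemma}

\begin{proof}
The constant $T$ is specified at the end. If no $B_0$ works, there is a sequence of paths with $B\to\infty$ that satisfy the hypotheses and violate the conclusion. Along it, $\|y_{t'}-y_t\|\le C_L|t'-t|+o(B)$ for $t,t'\le TB$, where $C_L$ does not depend on $T$. After passing to a subsequence, $y_{\lfloor\tau B\rfloor}/B$ converges uniformly on $[0,T]$ to a $C_L$-Lipschitz function $\hat y(\tau)\ge0$. It satisfies $\|\hat y(0)\|=1$ and $\|\hat y(T)\|\ge1/2$. Define
\[
\Lambda(\tau)=\sum_s\kappa^*(s)\,\hat y(\tau,z_s^*).
\]

Fix $\tau\in(0,T)$ at which $\hat y$ is differentiable, and let $\cN=\{z:\hat y(\tau,z)=0\}$. This set contains an action at every state, and $\hat y'(\tau,z)=0$ for $z\in\cN$. Consider the window $\tau B\le u<(\tau+\delta)B$ for small $\delta$. In it, $y_u/B\le C_L\delta+o(1)$ on $\cN$, while $y_u/B$ is bounded away from zero off $\cN$. By~\eqref{eq:wy}, Lemma~\ref{lem:lev} applies to $J=\cN$ throughout the window, with $\epsilon\to0$ as $B\to\infty$ and then $\delta\to0$. All limits below are taken in this order.

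\smallskip\noindent\textbf{Case 1}: $|\cN|>d$. Let $z\notin\cN$, so that $\ell_u(z)\to0$. Let $\cN_s$ be the set of pairs in $\cN$ at the state of $z$. At each time in the window, the most probable action at $s$ has $y_u=0$ and so belongs to $\cN_s$. By~\eqref{eq:mu} and~\eqref{eq:top},
\[
\mu_u(z)-\frac{\mu_u(\cN_s)}{|\cN_s|}\le-\frac g2+2\varsigma+o(1).
\]
Differences of $y_u$ within a state equal the corresponding differences of $Y_u$. Summing over the window, with $\varsigma_0\le g/8$, gives
\begin{equation}\label{eq:back}
\hat y'(\tau,z)\le-g/4\qquad\text{for all }z\notin\cN .
\end{equation}
In particular, $\Lambda'(\tau)\le-\uk g/4$ if $\Lambda(\tau)>0$.

\smallskip\noindent\textbf{Case 2}: $|\cN|\le d$. At least $n-d$ weights tend to zero as $B\to\infty$, so $\sigma_u\to0$ uniformly in the window. By~\eqref{eq:moments} and the bound on $M$, the sum of $\varepsilon_u$ over the window is $o(B)$. Lemma~\ref{lem:dual} and~\eqref{eq:mu} then show that the increment of $y(z)$ over the window equals
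\begin{equation}\label{eq:window}
\sum_u\big[\ell_u(z)Q_u(z)-V_u(s)\big]+O(\varsigma\delta B)+o(B).
\end{equation}
Let $\bar e$ be the iterated upper limit of the average of $\err(\pi_u)$ over the window. Since $\ell_uQ_u\le Q_u$, inequality~\eqref{eq:pdstar} gives
\[
\Lambda'(\tau)\le-\uk\,\bar e+C\varsigma .
\]
If $\Lambda(\tau)>0$, the probability of some optimal action tends to zero in the window. Then $\bar e\ge\uD$ by~\eqref{eq:err}, and $\Lambda'(\tau)\le-\uk\,\uD/2$ for small $\varsigma_0$.

Suppose instead that $\Lambda(\tau)=0$. Then $\cZ^*\subseteq\cN$ and $\Lambda'(\tau)=0$, so $\bar e\le C\varsigma$. If some $z\in\Zo$ belonged to $\cN$, then $\ell_u(z)\to1$, and~\eqref{eq:window} would give
\[
0=\hat y'(\tau,z)\ge\Delta(z)-\bar e-C\varsigma>0
\]
for small $\varsigma_0$. Hence $\cN=\cZ^*$. But then $y_{\lfloor\tau B\rfloor}\in\cC$ for large $B$, contrary to the choice of the paths. So Case~2 does not occur when $\Lambda(\tau)=0$.

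\smallskip
Put $c_0=\uk\min\{g/4,\uD/2\}$. We have shown that $\Lambda'\le-c_0$ almost everywhere on $\{\Lambda>0\}$. Since $\Lambda(0)\le1$, the function $\Lambda$ vanishes on $[1/c_0,T]$. Almost every point of this interval falls under Case~1, so every positive coordinate of $\hat y$ decreases there according to~\eqref{eq:back}. With $T=1/c_0+4(1+C_L/c_0)/g$, this forces $\hat y(T)=0$, a contradiction.
\end{proof}

\subsection{Policy optimization with redrawn features}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. Fix $\rho$ with full support, $p\in(0,1/2)$, $\eta>0$, $m\in\{1,2,\dots,\infty\}$ and $1\le d\le n$. There are constants $\varsigma_0,c_1>0$ such that SPMD~\eqref{eq:spmd}, with redrawn Gaussian features and $\varsigma\le\varsigma_0$, behaves as follows from every initial policy with full support.
\begin{enumerate}
\item If $d>d^*$, then $\err(\pi_t)=\Theta(t^{-1/(1-p)})$ with positive probability. If~\eqref{eq:long} holds, this probability is one.
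\item If $d<d^*$, and either $d\ge|\cS|$ or~\eqref{eq:long} holds, then almost surely
\[
\liminf_{t\to\infty}\frac1t\sum_{u<t}\err(\pi_u)\ge c_1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d>d^*$. The event in part~1 is $\cE$, and it has positive probability by Lemma~\ref{lem:reach}. Suppose that the return is long. By Lemma~\ref{lem:mart}, the condition on $M$ in Lemma~\ref{lem:fluid} fails with probability at most $CB^{1+\beta-2(1-\iota)}=CB^{-\iota}$. Apply that lemma repeatedly, until the process enters $\cC$ or $\{\|y\|\le B_0\}$. The norms at the starts of successive rounds exceed $B_0$ and fall by a factor of at least two each time. The probability that some round fails is therefore at most $C\sum_{j\ge0}(2^jB_0)^{-\iota}$, which is below $1/2$ after enlarging $B_0$.

By the definition of $\cC$ and Lemma~\ref{lem:reach}, it follows that $\Pr(\cE)\ge\frac12\min\{\frac12,h_0\}$ from every starting point. The event $\cE$ is invariant under time shifts, so the same bound holds for $\Pr(\cE|\cF_t)$ at every $t$. L\'evy's zero-one law gives $\Pr(\cE)=1$.

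Now let $d<d^*$. For small $\varsigma_0$, there are $\epsilon_0>0$ and $\zeta\in(0,1)$ such that
\[
\err(\pi_u)\le\epsilon_0\quad\Longrightarrow\quad x_u\ge0\ \text{ and }\ b_u(\Zo)\le-\zeta .
\]
The first conclusion holds because the optimal actions are then the most probable ones. For $d\ge|\cS|$, the second follows from~\eqref{eq:total}. For $d<|\cS|$ and a long return, Lemma~\ref{lem:lev} with $J=\cZ^*$ gives $\ell_u\le C\sqrt{\epsilon_0}$ on $\Zo$. Then~\eqref{eq:mu} and~\eqref{eq:top} give $Q^*(z)b_u(z)\le C\sqrt{\epsilon_0}-g/2+2\varsigma$, which again suffices.

Let $n_t$ count the times $u<t$ with $\err(\pi_u)>\epsilon_0$. If $\err(\pi_t)\le\epsilon_0$, then~\eqref{eq:x} and Lemma~\ref{lem:mart} give, almost surely,
\[
0\le x_t(\Zo)\le-\zeta t+Cn_t+o(t),
\]
where we may take $C\ge1$. At every other time, $n_t$ increases by one. Hence $\liminf n_t/t\ge\zeta/C$, which proves part~2.
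\end{proof}

We add three remarks. First, the threshold can be far below $n$. Suppose that one action at each state costs $c_*\in(0,1)$ and all others cost $1$, with arbitrary transitions. Then $d^*=|\cS|+Nc_*/(1-\gamma+\gamma c_*)$. For $|\cS|=200$, $|\cA|=30$, $\gamma=0.9$ and $c_*=0.01$, we have $n=6000$ and $d^*\approx732.1$. With a long return, $733$ features give almost sure convergence, and $732$ give almost sure failure.

Second, the exponent in part~1 does not depend on $d$. The case $d=n$, $\varsigma=0$ is policy mirror descent with exact values, so discarding features down to the threshold costs nothing in the asymptotic order.

Third, the threshold depends on how the costs are represented. Potential-based shaping~\cite{ng} replaces $c(z)$ by $c(z)-f(s)+\gamma\sum_{s'}P(s'|z)f(s')$. This subtracts $f(s)$ from all values at $s$ and leaves exact policy mirror descent unchanged. For $f<V^*$, it moves the threshold to
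\[
d^*=|\cS|+\sum_{z\in\Zo}\frac{V^*(s)-f(s)}{V^*(s)-f(s)+\Delta(z)} .
\]
If $0<V^*-f\le\uD/n$, then $|\cS|+1$ features suffice, whatever the number of actions. Adding a large constant to all costs instead makes $d^*>n-1$, so that a single missing feature prevents convergence.

\section{A sharp threshold for fixed features}\label{sec:fixed}

We now let $\Phi_t=\Phi$ for all $t$, as in~\cite{julan}. The critic's error no longer averages out, and convergence becomes a question of linear separability. Put $\Psi(i)=\Pr\{\mathrm{Binomial}(N-1,1/2)\le i\}$. Wendel's theorem~\cite{wendel} (see also~\cite{cover}) states that $N$ independent standard Gaussian vectors in $\R^j$ lie in a common open half-space through the origin with probability $\Psi(j-1)$.

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{as} hold, let $\rho,p,\eta,m$ be as in Theorem~\ref{thm:main}, and let $|\cS|\le d\le n$. Draw one standard Gaussian matrix $\Phi$ and use it at every iteration.
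\begin{enumerate}
\item With probability at least $\Psi(d-|\cS|-1)$, there are a neighborhood of $\pi^*$ and a tolerance $\varsigma_0>0$, both depending on $\Phi$, such that $\err(\pi_t)=\Theta(t^{-1/(1-p)})$ whenever $\varsigma\le\varsigma_0$ and $\pi_0$ is a policy with full support in that neighborhood.
\item With probability at least $1-\Psi(d-|\cS|)$, no run with $\varsigma<\uV/2$ converges to $\pi^*$, from any initial policy with full support.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants may now depend on $\Phi$. By~\eqref{eq:moments}, the critic is bounded uniformly over policies. As $\pi\to\pi^*$, we have $\sigma\to0$, so~\eqref{eq:xi} gives
\begin{equation}\label{eq:interp}
\xi\to0\qquad\text{and}\qquad\oQ(z_s^*)\to V^*(s)\quad\text{for all }s .
\end{equation}

For part~1, condition on $\Phi_{\cZ^*}$. Its kernel has dimension $d-|\cS|$, and the projections of the other $N$ rows on this kernel are independent standard Gaussian vectors. So with probability $\Psi(d-|\cS|-1)$, some $v\in\spn\Phi$ vanishes on $\cZ^*$ and is positive on $\Zo$. Fix such a $v$.

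Consider a time at which $\min_{z\in\Zo}y_t(z)$ is large, and let $o(1)$ refer to this minimum tending to infinity. The increments $\delta_t(z):=y_{t+1}(z)-y_t(z)=\tQ_t(z)-\tQ_t(z_s^*)$ are bounded. Equation~\eqref{eq:pbe} gives $\langle v,\oQ_t\rangle_{W_t}=\langle v,Q_t+\xi_t\rangle_{W_t}$. Together with~\eqref{eq:interp}, this yields
\begin{equation}\label{eq:orth}
\sum_{z\in\Zo}w_t(z)v(z)\delta_t(z)\ge\big(\uD-2\varsigma-o(1)\big)\sum_{z\in\Zo}w_t(z)v(z).
\end{equation}
By~\eqref{eq:kkt}, we have $w_t(z)=(1+o(1))\,\kappa^*(s)[(1-p)\eta\,y_t(z)]^{-q}$ on $\Zo$. Define
\[
L_t=\sum_{z\in\Zo}\kappa^*(s)v(z)\,y_t(z)^{1-q},
\]
which is small exactly when all these coordinates are large. For $\varsigma\le\uD/4$ and small $L_t$, Taylor's formula and~\eqref{eq:orth} give
\[
L_{t+1}-L_t=-(q-1)\sum_{z\in\Zo}\kappa^*(s)v(z)\,y_t(z)^{-q}\big[\delta_t(z)+o(1)\big]\le-C^{-1}L_t^{q/(q-1)} .
\]
If $\pi_0$ is close enough to $\pi^*$, then $L_t$ stays small, and $L_t^{-1/(q-1)}$ grows at least linearly. So does $y_t(z)$ for each $z\in\Zo$. Its increments are bounded, so $y_t(z)=\Theta(t)$. Part~1 now follows from~\eqref{eq:err} and~\eqref{eq:wy}.

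For part~2, suppose that some run converges to $\pi^*$. The averages $t^{-1}\sum_{u<t}\oQ_u$ are bounded, so they have a limit point $v\in\spn\Phi$. By~\eqref{eq:interp}, we have $v(z_s^*)=V^*(s)$. For large $t$, we also have $Y_t(z)\ge Y_t(z_s^*)$, and hence $v(z)\ge V^*(s)-2\varsigma>0$ on $\Zo$. Thus the subspace
\[
\{\theta\in\R^d:\ \Phi_{\cZ^*}\theta\text{ is a multiple of }V^*\}
\]
contains a vector whose inner products with the other $N$ rows are all positive. This subspace has dimension $d-|\cS|+1$ and is independent of those rows. By Wendel's theorem, such a vector exists with probability $\Psi(d-|\cS|)$.
\end{proof}

The two binomial probabilities differ by $O(N^{-1/2})$, with an absolute constant. The transition therefore occurs at $d=|\cS|+N/2=|\cS|(|\cA|+1)/2$, within a window of order $\sqrt N$. Comparing with $d^*=|\cS|+r(\Zo)$, redrawing gives the lower threshold exactly when the average of $V^*/Q^*$ over the suboptimal pairs is below $1/2$. In the numerical example above, the threshold for fixed features is about $3100$.

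\section{Conclusion}\label{sec:conclusion}

Policy mirror descent can converge to the optimal policy with features that are independent of the problem and that leave a constant approximation error. We found the required number of Gaussian features: it is $\sum_{s,a}V^*(s)/Q^*(s,a)$ when they are redrawn, and about $|\cS|(|\cA|+1)/2$ for local convergence when they are fixed.

Several questions remain. First, the results are asymptotic in time. We give no useful bound on the time before capture, and we do not count the samples needed to meet the tolerance $\varsigma$. Second, for short returns we prove convergence above $d^*$ only with positive probability, and we do not know whether that probability is always one. Third, the positive result for fixed features is local. Finally, the borderline case $d=d^*$, problems with several optimal policies, and problems whose optimal values are not all positive are not covered.

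\appendix

\section{Missing details from Section~\ref{sec:setup}}\label{app:setup}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We first show that $\pi_{t+1}\le C\pi_t$. By~\eqref{eq:cea} and~\eqref{eq:wy},
\[
|\tQ_t(z)|\le Cw_t(z)^{-1/2}\le C(1+y_t(z))^{q/2}.
\]
Applying this at an action with $y_t=0$ shows that $\min_aY_t(s,a)$ increases by at most $C$ in one step. Hence $y_{t+1}(z)\ge y_t(z)-C(1+y_t(z))^{q/2}$. Since $q/2<1$ and $y_{t+1}\ge0$, we get $1+y_{t+1}(z)\ge(1+y_t(z))/C$. The claim follows from~\eqref{eq:wy}.

Fix $s$, and take all inner products over the actions at $s$. Put $e_t=\varepsilon_t+\varsigma$. Since $\kappa^{\pi_t}\ge\uk$, the claim gives
\begin{equation}\label{eq:onpol}
|\langle\tQ_t-Q_t,\pi_t\rangle|+|\langle\tQ_t-Q_t,\pi_{t+1}\rangle|\le Ce_t .
\end{equation}
Let $U_t=\min_\upsilon\{\langle Y_t,\upsilon\rangle+\omega(\upsilon)/\eta\}$. Since $\omega$ is bounded on the simplex, $U_t=\min_aY_t(s,a)+O(1)$. Evaluating each of two consecutive objectives at the minimizer of the other gives
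\begin{equation}\label{eq:sandwich}
\langle\tQ_t,\pi_{t+1}\rangle\le U_{t+1}-U_t\le\langle\tQ_t,\pi_t\rangle .
\end{equation}
By~\eqref{eq:onpol} and~\eqref{eq:sandwich}, the vector $\psi_t(s):=V_t(s)-\langle Q_t,\pi_{t+1}\rangle$ is at least $-Ce_t$ at every state. Identity~\eqref{eq:pd} then gives $V_t-V_{t+1}\ge\psi_t-Ce_t$, that is, $\langle Q_t,\pi_{t+1}\rangle\ge V_{t+1}(s)-Ce_t$. Returning to~\eqref{eq:sandwich},
\[
V_{t+1}(s)-Ce_t\le U_{t+1}-U_t\le V_t(s)+Ce_t .
\]
Sum these inequalities, using that the values are bounded, and subtract the result from $Y_{t'}(z)-Y_t(z)=\sum_u\tQ_u(z)$.
\end{proof}

\section{Missing details from Section~\ref{sec:critic}}\label{app:critic}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
By Cramer's rule and the Cauchy--Binet formula, $\Pi f$ is a convex combination of the interpolants $\Phi\Phi_J^{-1}f_J$ over $|J|=d$, with coefficients proportional to $\det(\Phi_J)^2\prod_{z\in J}w(z)$. This representation is classical; see~\cite{bental}. It gives $\|\Pi f\|\le\chi\|f\|$. Also, $\sqrt{w(z)}\,|(\Pi f)(z)|\le\|\Pi f\|_W\le\|f\|$.

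Let $J$ consist of $d$ pairs with the largest weights. The vector $f-\Phi\Phi_J^{-1}f_J$ vanishes on $J$ and is bounded by $\chi\|f\|$ elsewhere, which proves the second inequality. Taking $f=\one_z$ gives $w(z)(1-\Pi_{zz})\le\chi^2\sigma$. For the third inequality, note that
\begin{equation}\label{eq:var}
\Pi_{zz}=\max_{0\ne v\in\spn\Phi}\frac{w(z)v(z)^2}{\|v\|_W^2},
\end{equation}
and that every such $v$ satisfies $|v(z)|\le\chi\|v_J\|\le\chi\|v\|_W/\sqrt{w_{(d)}}$.

Finally, fix any $J$ with $|J|=d$. For $z\notin J$ and $z'\in J$, the $(z,z')$ entry of $\Phi\Phi_J^{-1}$ equals $\langle\phi_z,\theta\rangle/\langle\phi_{z'},\theta\rangle$. Here $\phi_z$ and $\phi_{z'}$ are rows of $\Phi$, and $\theta$ is a unit normal to the rows in $J\setminus\{z'\}$. This is a ratio of independent standard Gaussian variables, so it has the Cauchy law. A union bound gives $\Pr\{\chi>u\}\le C/u$. Hence, for $x>0$,
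\[
\E\min\{1,x\chi^2\}=\int_0^1\Pr\big\{\chi>\sqrt{u/x}\big\}\,du\le C\sqrt x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
The projection $\Pi$ has trace $d$, and its diagonal lies in $[0,1]$ by~\eqref{eq:var}. Taking $v$ in~\eqref{eq:var} to be the first column of $\Phi$ gives $\ell(z)\ge w(z)\,\E[v(z)^2/\|v\|_2^2]=w(z)/n$.

If $|J|\le d$, at least $n-d$ pairs lie outside $J$. For $z\in J$, we then have $\sigma\le n\epsilon\,w(z)$, so $1-\Pi_{zz}\le\min\{1,n\epsilon\chi^2\}$. If $|J|\ge d$, then $w_{(d)}\ge\min_{z\in J}w(z)$, so $\Pi_{z'z'}\le\min\{1,\epsilon\chi^2\}$ for $z'\notin J$. Taking expectations with Lemma~\ref{lem:proj} proves both items. The last claim follows from them and from $\ell(\cZ)=d$.
\end{proof}

\end{document}
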